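# Online Selection of Diverse Results with Outliers: A Logarithmic Optimum Is Not Enough

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A service that selects a few items from a stream of $m$ i.i.d. items often wants each of $n$ features to be well represented. Panigrahi, Das Sarma, Aggarwal and Tomkins showed that the minimum coverage can be approximated online to a factor of nearly $1/2$ once the expected optimum is $\Omega(\log n)$. They also discussed more relaxed goals, such as the coverage on the bottom 10% of features. We determine how far their theorem extends when $k$ features may be discarded as outliers.

For $m\ge n$ and $\ln n\le k\le n/2$, the expected optimum needed for any fixed competitive ratio below $1/2$ is $\Theta(h\log(ek/h))$, where $h=\min\{k,\lceil\ln m\rceil\}$. For the tenth percentile of coverage, this holds for every fixed ratio below 1. It equals $\Theta(\log^2 n)$ on polynomially long streams and $\Theta(n)$ on exponentially long ones. The lower bound is unconditional and holds even if the distribution is known. The matching algorithm does not know the distribution, but takes time exponential in $k$.

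For unknown distributions, long streams and $1\le k\le n/2$, we also show that a ratio of $1-\epsilon$ needs an optimum of $\Omega((k+\log n)/\epsilon^3)$. This is tight up to a factor of $\log(1/\epsilon)$.

**Keywords:** Result Diversity, Online Algorithm, Outliers, Lower Bound

## 1. INTRODUCTION

A news feed that tracks thousands of topics, regions and sources cannot do justice to all of them. If the feed is scored by its least covered feature, one obscure topic determines the score. A designer will naturally ask instead for good coverage of, say, 90% of the features, and let the system decide which ones to give up.

Panigrahi *et al* [14] introduced the online problem of maximizing the minimum coverage under a budget. They proved a competitive ratio of $\frac12-\delta$ for i.i.d. input whenever the expected optimum is at least $24\ln n/\delta^2$. This condition is mild, and it does not depend on the length of the stream. Their experiments also track the second to sixth least covered features, and their closing discussion raises outliers and the bottom 10% of features. Their evidence for these relaxed objectives is empirical.

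We ask whether the theorem itself extends to them. One might expect so, since discarding features removes constraints. However, the offline optimum also gets to discard features, and it chooses them after seeing the stream. We show that this makes the relaxed problem harder, and we determine by how much.

**Our Contributions.** We consider $1\le k\le n/2$ outliers and streams of length $m\ge n$.

1. We construct instances with a large optimum on which no online algorithm attains a given constant ratio, even with knowledge of the distribution and unlimited computation. They show that a logarithmic optimum is insufficient whenever $k/\log n\to\infty$ (Section 4).

2. We give an algorithm, with running time exponential in $k$, that recovers the ratio $\frac12-\delta$ under a condition matching this lower bound for $k\ge\ln n$. For $k=O(\log n)$, a logarithmic optimum suffices (Section 5).

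3. For unknown distributions and long streams, we determine the optimum needed for a ratio of $1-\epsilon$ up to a factor of $\log(1/\epsilon)$. A single outlier already raises the exponent of $1/\epsilon$ from 2 to 3 (Section 6).

## 2. DIVERSIFICATION FUNCTIONS

Let $F$ be a set of $n$ features with targets $T_i$. We identify an item with a vector $x\in[0,1]^F$, where $x_i=(\min_\ell T_\ell)/T_i$ if the item has feature $i$, and $x_i=0$ otherwise. With equal targets, items are 0/1 vectors. The *coverage* of feature $i$ by a collection $S$ of items is $C_i(S)=\sum_{x\in S}x_i$. We study the $(k+1)$-th smallest coverage,
$$D_k(S)=\max_{A\subseteq F,\ |A|\le k}\ \min_{i\notin A}C_i(S).$$
The features in $A$ are the *outliers*. The function $D_0$ is the objective of [14], scaled so that its optimum is their $\rho_{\rm OPT}$.

For $k=0$, the ratio of [14] can be improved by the following result, which we use as a subroutine. It is the special case of Theorem 2.2 of Devanur *et al* [5] with one resource.

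THEOREM A ([5]). *There is an absolute constant $C_0$ with the following property. Suppose $m'\ge1/\epsilon$ items are drawn i.i.d. from an unknown distribution, and the budget is $B$. Let $W$ be the maximum of $\min_i m'\,\mathbb E[s(x)x_i]$ over functions $s$ with values in $[0,1]$ and $m'\,\mathbb E[s(x)]\le B$. If $W\ge C_0\ln(n/\epsilon)/\epsilon^2$, then an online algorithm attains minimum coverage $(1-O(\epsilon))W$ within the budget, with probability at least $1-\epsilon$.*

For $k\ge1$, the objective is not a concave function of the coverages, and this theorem no longer applies.

## 3. PROBLEM FORMULATION

> The algorithm is given the features, the targets, and the numbers $k$, $m$ and $B$. Then $m$ items arrive, drawn i.i.d. from some distribution, and each must be accepted or declined on arrival. The algorithm may accept a collection $S$ of at most $B$ items, and earns ${\rm ALG}=D_k(S)$.

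In particular, the algorithm never has to announce its outliers. Let OPT be the maximum of $D_k$ over all collections of at most $B$ items of the stream, and let $\rho=\mathbb E[{\rm OPT}]$. The *competitive ratio* on an instance is $\mathbb E[{\rm ALG}]/\rho$. We assume $1\le k\le n/2$ and $m\ge n$ throughout, and write
$$h=\min\{k,\lceil\ln m\rceil\},\qquad \Lambda=h\ln(ek/h).$$
Note that $\ln k\le h\le\Lambda\le k$.

**Main Result.** Our main theorem is a lower bound.

THEOREM 1. *For every $\beta\in(0,1)$ there are $c,k_0>0$ such that the following holds whenever $k_0\le k\le n/2$ and $m\ge n$. There is an instance with equal targets and budget $B\ge c\Lambda$ on which ${\rm OPT}=B$ with probability at least $1-\beta$. On this instance every randomized online algorithm, even one that knows the distribution, has ${\rm ALG}\le\beta B$ with probability at least $1-\beta$.*

The ratio on this instance is at most $2\beta/(1-\beta)$. The theorem also excludes high-probability guarantees of the kind proved in [14]. The next theorem shows that $\Lambda$ is the right quantity.

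THEOREM 2. *For every $\delta>0$ there are a constant $C$ and an online algorithm, which does not know the distribution and allows arbitrary targets, whose competitive ratio is*

*(a) at least $\frac12-\delta$ if $\rho\ge C(\Lambda+\ln n)$, and*

*(b) at least $1-\delta$ if $\rho\ge C\,h\ln(en/h)$.*

The *threshold* for a ratio $\beta$ is the infimum of the values $r$ such that some online algorithm attains ratio $\beta$ on all instances with $\rho\ge r$. Since $\Lambda\ge\ln n$ for $k\ge\ln n$, the two theorems give the following.

COROLLARY 1. *For large $n$, $\ln n\le k\le n/2$ and $m\ge n$, the threshold for any fixed ratio in $(0,\frac12)$ is $\Theta(\Lambda)$. If $k=\Theta(n)$, this holds for any fixed ratio in $(0,1)$.*

For example, with $k=\lfloor n/10\rfloor$ we obtain these thresholds.

| Stream length $m\ge n$ | Threshold |
|---|---|
| $n^{O(1)}$ | $\Theta(\log^2n)$ |
| $\exp(n^a)$, for fixed $0<a<1$ | $\Theta(n^a\log n)$ |
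| $\exp(\Omega(n))$ | $\Theta(n)$ |

Our last theorem concerns ratios close to 1.

THEOREM 3. *There are absolute constants $c,C,n_0,\epsilon_0>0$ such that the following hold for $n\ge n_0$, $1\le k\le n/2$ and $\epsilon\le\epsilon_0$, when the distribution is unknown.*

*(a) An online algorithm attains ratio $1-\epsilon$ whenever $\rho\ge C(k\ln(1/\epsilon)+\ln n)/\epsilon^3$.*

*(b) If $m$ is sufficiently large in terms of $n,k,\epsilon$, then every online algorithm has ratio less than $1-\epsilon$ on some instance with equal targets and $\rho\ge c(k+\ln n)/\epsilon^3$.*

**Our Techniques.** The lower bound uses $e^{\Theta(h)}$ equally likely types of items, each a random set of features. By chance, some types arrive $\Theta(h)$ times, a large constant factor above their mean. About $\log(ek/h)$ of these lucky types still have $\Theta(h)$ features in common, and the offline optimum gives up $k$ others. An online algorithm cannot know which types will be lucky. It therefore collects few copies of each, and must spread its budget over so many types that they have little in common.

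The algorithm chooses its outliers from a prefix of the stream. The difficulty is to show that this choice does not overfit, since a union bound over outlier sets costs $k\log(en/k)$. For long streams, we condition on a core of outliers outside which every feature is rarely discarded. For short streams, we describe each dual solution by a short list of items from the sample.

## 4. THE LOWER BOUND

In this section, hidden constants depend only on $\beta$, and $o(1)$ refers to $k\to\infty$. Since $h\ge\ln k$, we may take $h$ to be large. Define the constants
$$\theta=\frac\beta2,\qquad p=\frac{\theta}{e^2},\qquad a=\Big\lceil\frac9\theta\ln\frac1p\Big\rceil,\qquad \kappa=\frac{\theta}{2ae^4},$$
and the parameters
$$j=\Big\lfloor\frac{ph}4\Big\rfloor,\qquad N=k+j,\qquad G=\lfloor e^{\theta j/3}\rfloor,\qquad d=\Big\lfloor\log_{1/p}\frac N{2j}\Big\rfloor,$$
$$R=\Big\lfloor\frac{\theta j}{6\ln(1/\kappa)}\Big\rfloor,\qquad y=\Big\lfloor\frac{\theta R}a\Big\rfloor,\qquad \lambda=\frac y{e^2},\qquad B=dR.$$
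The numbers $j$, $R$ and $y$ are all $\Theta(h)$, and $\lambda\le R\le h$.

FACT 1. *We have $1\le d\le h$, $B=\Omega(\Lambda)$, $Np^d\ge2j$, $\ln(eN/j)\le\theta ad/3$, and $G\lambda\le m$.*

PROOF. Since $N/(2j)\ge 2k/(ph)$, we have $d\ge1$ and $d=\Omega(\ln(ek/h))$. Hence $B=\Omega(\Lambda)$. Since $N/(2j)\le k$, we have $d\le\ln k\le h$. The definition of $d$ gives $Np^d\ge2j$. Together with $1/p\ge2e$, it also gives
$$\ln(eN/j)\le(d+2)\ln(1/p)\le3d\ln(1/p)\le\theta ad/3.$$
Finally, $G\lambda\le he^{h/6}\le e^{h-1}\le m$. □

Call $N\le n$ of the features *special*. The other features belong to every item. There are $G$ *types*, and an item of type $g$ has a set $F_g$ of special features, chosen below. An arriving item has each type with probability $\lambda/m$. With the remaining probability it has no special feature.

Non-special features always have the largest coverage. Therefore **$D_k$ equals the $j$-th largest coverage among the special features.**

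LEMMA 1. *The sets $F_g$ can be chosen so that*

*(i) for every set $K$ of $j$ special features, fewer than $ad$ types satisfy $|F_g\cap K|>\theta j$, and*

*(ii) ${\rm OPT}=B$ with probability $1-o(1)$.*

PROOF. Put each special feature in each $F_g$ independently with probability $p$.

Let $M=ad$. For a fixed $K$ and fixed $M$ types, the sum of $|F_g\cap K|$ is distributed as ${\rm Bin}(jM,p)$. It is at least $\theta jM$ with probability at most $(ep/\theta)^{\theta jM}=e^{-\theta jM}$. By a union bound and Fact 1, (i) fails with probability at most
$$(eN/j)^j\,G^M\,e^{-\theta jM}\le e^{-\theta jM/3}=o(1).$$

Call a type *lucky* if it arrives at least $R$ times. For large $h$ we have $\lambda/R\ge e^2\kappa$ and $\lambda/m\le1/2$. So a given type is lucky with probability at least
$$\binom mR\Big(\frac\lambda m\Big)^R\Big(1-\frac\lambda m\Big)^{m}\ge\Big(\frac\lambda R\Big)^Re^{-2\lambda}\ge\kappa^R\ge e^{-\theta j/6}.$$
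The expected number of lucky types is thus $e^{\Omega(h)}$. The counts are multinomial, so these events are pairwise negatively correlated, and the variance of this number is at most its mean. By Chebyshev's inequality, at least $d$ types are lucky with probability $1-o(1)$.

Consider the $d$ lucky types of smallest index. Their identity is independent of the sets $F_g$. The number of special features they all share is therefore distributed as ${\rm Bin}(N,p^d)$, whose mean is at least $2j$. It is at least $j$ with probability at least $1-e^{-j/4}$. In that case, $R$ copies of each of these types cover $j$ special features $B$ times each, and ${\rm OPT}=B$.

Thus ${\rm OPT}=B$ with probability $1-o(1)$ over the sets and the stream together. By Markov's inequality, (ii) holds for all but an $o(1)$ fraction of the choices of sets. Some choice satisfies both (i) and (ii). □

Fix such sets. We allow the algorithm to know them and to see the type of each item.

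LEMMA 2. *With probability $1-o(1)$, an online algorithm accepts at most $y$ items of each type.*

PROOF. Condition on the history up to the algorithm's $\ell$-th acceptance. The future items are independent of this history. So the number of later arrivals of the type just accepted is stochastically dominated by ${\rm Bin}(m,\lambda/m)$. It is at least $y$ with probability at most $(e\lambda/y)^y=e^{-y}$.

Accepting more than $y$ items of one type requires this event to occur for some $\ell\le B$. This has probability at most $Be^{-y}\le h^2e^{-\Omega(h)}=o(1)$. □

PROOF OF THEOREM 1. Suppose the conclusion of Lemma 2 holds, and let $K$ consist of the $j$ special features that the algorithm covers best. Then ALG is at most the average coverage over $K$. An accepted item of type $g$ contributes $|F_g\cap K|/j$ to this average. By Lemma 1(i), at most $ady$ accepted items contribute more than $\theta$, and none contributes more than 1. Hence
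$${\rm ALG}\le\theta B+ady\le\theta B+\theta dR=\beta B.$$
Lemma 1(ii) and Fact 1 give the remaining claims. □

## 5. THE DIVERSIFICATION ALGORITHM

Let $\epsilon>0$ be smaller than a suitable absolute constant. Constants in $O(\cdot)$ are absolute, and those in $O_\epsilon(\cdot)$ may depend on $\epsilon$. Since $m\ge\rho$, the hypotheses of Theorems 2 and 3(a) let us assume $m\ge2/\epsilon$. Put
$$t=\lceil\epsilon m\rceil,\qquad \alpha=t/m\in[\epsilon,2\epsilon],\qquad b=\alpha B.$$

Let $\mu$ be $t$ times the item distribution, and write $\mu(\varphi)$ for the integral of a function $\varphi$. A *rule* is a function $s$ from items to $[0,1]$ with $\mu(s)\le b$. For a set $A$ of at most $k$ features and a nonnegative vector $w$, define
$$f(A)=\max_s\ \min_{i\notin A}\ \mu(s(x)x_i),\qquad V(w)=\max_s\ \mu\big(s(x)\,w\cdot x\big).$$
Define $\hat f$ and $\hat V$ in the same way, with $\mu$ replaced by the counting measure of the first $t$ items $X_1,\dots,X_t$.

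The algorithm has three steps.

1. Decline the first $t$ items.
2. Choose a set $\hat A$ of at most $k$ features that maximizes $\hat f$, by enumeration.
3. Run the algorithm of Theorem A on the remaining items, with budget $B$ and the features outside $\hat A$. Stop accepting if the budget runs out.

**Analysis.** A *weighting* is a probability vector on $F$. Linear programming duality gives the following, for both $\mu$ and the counting measure.

FACT 2. *The value $f(A)$ is the minimum of $V(w)$ over weightings with $w(A)=0$. Moreover,*
$$V(w)=\min_{\tau\ge0}\big[\tau b+\mu((w\cdot x-\tau)^+)\big]=\int_0^\infty\min\{b,\ \mu\{x:w\cdot x\ge a\}\}\,da .$$

The function $f$ is monotone in $A$, and $V$ is monotone and positively homogeneous in $w$. Jensen's inequality gives $\mathbb E\hat V(w)\le V(w)$. Using an optimal rule for $\hat f(A)$, we also see that every weighting satisfies
$$\hat V(w)\ge(1-w(A))\,\hat f(A).\tag{1}$$

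For $\theta\in[0,1]$, we measure overfitting by
$$\Gamma(\theta)=\mathbb E\Big[\max_{|A|\le k}\big(\theta\hat f(A)-f(A)\big)^+\Big].$$
The next lemma reduces the analysis to bounding this quantity.

LEMMA 3. $\mathbb E[{\rm ALG}]\ge(1-O(\epsilon))\,\theta\rho-O\big(\Gamma(\theta)/\epsilon+\ln(n/\epsilon)/\epsilon^2\big)$.

PROOF. Generate the stream by drawing $m$ items and then permuting them randomly. Condition on the items, and fix an optimal collection $S^*$ with outliers $A^*$. Put $v=\alpha\,{\rm OPT}$, so that $v\le b$. Let $S$ be the part of $S^*$ that falls in the first $t$ positions.

By Hoeffding's comparison of sampling without and with replacement [11], $\mathbb E e^{-\epsilon C_i(S)}\le e^{-\epsilon(1-\epsilon)v}$ for each $i\notin A^*$. Let $Y=\min\{v,\min_{i\notin A^*}C_i(S)\}$. Summing these bounds and applying Jensen's inequality gives
$$\mathbb EY\ge(1-\epsilon)v-\ln(n+1)/\epsilon .$$
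Selecting each item of $S$ to the extent $\min\{1,b/|S|\}$ respects the budget $b$. Therefore
$$\hat f(\hat A)\ge Y-v(|S|-b)^+/b.$$
The mean and the variance of $|S|$ are at most $b$. So the last term has expectation at most $v/\sqrt b\le\sqrt v\le\epsilon v+1/\epsilon$. Removing the conditioning,
$$\mathbb E\hat f(\hat A)\ge(1-2\epsilon)\alpha\rho-O(\ln n/\epsilon).$$

By definition, $\mathbb Ef(\hat A)\ge\theta\,\mathbb E\hat f(\hat A)-\Gamma(\theta)$. The last $m-t$ items are independent of $\hat A$, and their value $W$ in Theorem A is at least $\frac{1-\alpha}{\alpha}f(\hat A)$. Whether or not $W$ meets the condition of that theorem, Step 3 earns at least $(1-O(\epsilon))W-C_0\ln(n/\epsilon)/\epsilon^2$ in expectation. Combining these bounds proves the lemma. □

A fixed weighting cannot overfit by much, even after conditioning on a rare event.

LEMMA 4. *For every fixed weighting $w$ and every event $E$ of positive probability,*
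$$\mathbb E[\hat V(w)\mid E]\le(1+\epsilon)V(w)+\frac1\epsilon\ln\frac1{\Pr[E]}.$$

PROOF. Let $\tau$ attain the minimum for $V(w)$ in Fact 2. Then $\hat V(w)\le\tau b+\sum_{\ell\le t}(w\cdot X_\ell-\tau)^+$, and the summands are independent and lie in $[0,1]$. Since $e^\epsilon-1\le\epsilon(1+\epsilon)$, we obtain $\mathbb Ee^{\epsilon\hat V(w)}\le e^{\epsilon(1+\epsilon)V(w)}$. By Jensen's inequality, the left side is at least $\Pr[E]\exp(\epsilon\,\mathbb E[\hat V(w)\mid E])$. □

For $u,v\ge0$, let $E_{u,v}$ be the event that some $A$ with $|A|\le k$ has $f(A)\le u$ and $\hat f(A)\ge v$. On this event, let $\mathbf A$ be the first such set in a fixed order. Our first bound on $\Gamma$ depends on neither $m$ nor $n$.

LEMMA 5. $\Gamma(1-3\epsilon)=O(k\ln(1/\epsilon)/\epsilon)$.

PROOF. Suppose $E=E_{u,v}$ has positive probability. Choose an inclusion-maximal set $J$ satisfying
$$\Pr[J\subseteq\mathbf A\mid E]\ge\epsilon^{|J|}.$$
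One exists because the empty set qualifies. Let $E'=E\cap\{J\subseteq\mathbf A\}$. By maximality, $\Pr[i\in\mathbf A\mid E']<\epsilon$ for every $i\notin J$.

Some value of $\mathbf A$ contains $J$, so $|J|\le k$ and $f(J)\le u$. Choose a weighting $w$ with $w(J)=0$ and $V(w)\le u$. By (1), $\mathbb E[\hat V(w)\mid E']\ge(1-\epsilon)v$. Lemma 4 and the bound $\Pr[E']\ge\epsilon^k\Pr[E]$ now give
$$\Pr[E_{u,v}]\le\epsilon^{-k}\exp\big(-\epsilon[(1-\epsilon)v-(1+\epsilon)u]\big).\tag{2}$$

Let $z\ge0$, and suppose some $A$ satisfies
$$(1-\epsilon)\hat f(A)>(1+2\epsilon)(f(A)+1/\epsilon)+z.$$
Round $f(A)$ up to $u=\ell/\epsilon$ for an integer $\ell\ge0$. Then $E_{u,v}$ holds with $(1-\epsilon)v=(1+2\epsilon)u+z$. By (2), such a set $A$ exists with probability at most
$$\sum_{\ell\ge0}\epsilon^{-k}e^{-\epsilon\ell-\epsilon z}\le2\epsilon^{-k-1}e^{-\epsilon z}.$$
The lemma follows by integrating the minimum of this bound and 1 over $z$, since $(1-\epsilon)/(1+2\epsilon)\ge1-3\epsilon$. □

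For short streams, we instead control all weightings on a set of features at once.

LEMMA 6. *Suppose $h=\lceil\ln m\rceil$, and fix a set $H$ of $N\ge h$ features. With probability at least $1-m^{-3}$, every weighting $w$ supported on $H$ satisfies*
$$\hat V(w)\le(1+O(\epsilon))V(w)+O_\epsilon\big(h\ln(eN/h)\big).$$

PROOF. Draw a *pool* of $t$ pairs of independent items. Independent fair coins then send one item of each pair to the sample $X$ and the other to a second sample $X'$. Write $\hat V'$ for the analogue of $\hat V$ on $X'$. Items of the pool are distinguished by their indices.

*Step 1: describing a weighting.* Fix the pool and $w$. We maintain a positive vector $\pi$ on $H$, starting from
$$\pi_i=\frac1N+\frac{\lfloor hw_i\rfloor}h.$$
There are at most $\binom{N+h}h\le(2eN/h)^h$ possible starting vectors. At the start, $\sum_i\pi_i\le2$ and $w_i/\pi_i\le\max\{2,N/h\}$. So the nonnegative potential
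$$\Phi=\sum_{i\in H}\Big(w_i\ln\frac{w_i}{\pi_i}-w_i+\pi_i\Big)$$
is initially at most $\ln(2eN/h)$.

The *size* of an item $x$ is $\max\{w\cdot x,\pi\cdot x\}$. The item is *misjudged* if $|w\cdot x-\pi\cdot x|$ exceeds $\epsilon$ times its size. While the pool has a misjudged item, take one of largest size. Multiply each $\pi_i$ by $e^{\sigma\epsilon x_i/2}$, where $\sigma$ is the sign of $w\cdot x-\pi\cdot x$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the change in $\Phi$ is at most
$$-\frac\epsilon2|w\cdot x-\pi\cdot x|+\frac{\epsilon^2}4\,\pi\cdot x\le-\frac{\epsilon^2}4\,{\rm size}(x).$$
The sizes of all updates therefore sum to at most $4\epsilon^{-2}\ln(2eN/h)$.

For $a>0$, let $L(a)$ be the number of updates made before the first moment at which no misjudged item has size at least $a$. Each of these updates has size at least $a$. Hence $L(a)$ is finite, and
$$\int_0^\infty L(a)\,da\le4\epsilon^{-2}\ln(2eN/h).\tag{3}$$
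At that moment, the subset $Q=\{x:\pi\cdot x\ge a\}$ of the pool satisfies
$$\{x:w\cdot x\ge a/(1-\epsilon)\}\ \subseteq\ Q\ \subseteq\ \{x:w\cdot x\ge(1-\epsilon)a\}.\tag{4}$$

The set $Q$ is determined by the starting vector, a list of $L(a)$ items with signs, and a choice among at most $2t+1$ superlevel sets. Let $\mathcal Q_L$ be the family of sets that have such a description with a list of length $L$. It depends only on the pool, and
$$|\mathcal Q_L|\le(2eN/h)^h(4t)^L(2t+1).$$

*Step 2: comparing the samples.* For a fixed subset $Q$ of the pool, $|Q\cap X|-|Q\cap X'|$ is a sum of at most $|Q|$ independent signs. Its exponential moment with parameter $2\epsilon$ is at most $e^{2\epsilon^2|Q|}$. So it exceeds $\epsilon|Q|+z/(2\epsilon)$ with probability at most $e^{-z}$.

Put $z_L=\ln|\mathcal Q_L|+L+1+\ln(2m^3/\epsilon)$. By a union bound, with probability at least $1-\epsilon m^{-3}/2$, all $L\ge0$ and all $Q\in\mathcal Q_L$ satisfy
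$$|Q\cap X|\le\frac{1+\epsilon}{1-\epsilon}|Q\cap X'|+\frac{z_L}\epsilon .$$
On this event, (4) shows that for every $w$ and every $a>0$,
$$\Big|\Big\{x\in X:w\cdot x\ge\frac a{1-\epsilon}\Big\}\Big|\le\frac{1+\epsilon}{1-\epsilon}\,\big|\{x\in X':w\cdot x\ge(1-\epsilon)a\}\big|+\frac{z_{L(a)}}\epsilon.$$
Truncate both counts at $b$ and integrate over $a\in(0,1]$. We have $z_L=O_\epsilon(h\ln(eN/h)+Lh)$ because $h\ge\ln m$. By Fact 2 and (3), every $w$ then satisfies
$$\hat V(w)\le\frac{1+\epsilon}{(1-\epsilon)^3}\hat V'(w)+O_\epsilon\big(h\ln(eN/h)\big).\tag{5}$$

*Step 3: removing the second sample.* Call $X$ *bad* if some $w$ violates (5) with $\hat V'(w)$ replaced by $(1+\epsilon)V(w)$. Given a bad $X$, fix such a $w$. Since $X'$ is independent of $X$, Markov's inequality gives $\hat V'(w)\le(1+\epsilon)V(w)$ with probability at least $\epsilon/2$. In that case (5) fails. Hence $\Pr[X\text{ is bad}]\cdot\epsilon/2\le\epsilon m^{-3}/2$, as required. □

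The last lemma replaces $n$ by $k$ inside the logarithm, at the cost of a factor of 2.

LEMMA 7. *If $h=\lceil\ln m\rceil$, then*
$$\Gamma(1-O(\epsilon))=O_\epsilon(h\ln(en/h))\qquad\text{and}\qquad\Gamma(\tfrac12-O(\epsilon))=O_\epsilon(\Lambda).$$

PROOF. For the first bound, apply Lemma 6 with $H=F$ to the weightings that attain the values $f(A)$. Since $\hat f\le m$, the failure event contributes at most $m^{-2}$.

For the second, suppose $E=E_{u,v}$ has probability greater than $m^{-3}$. At most $k/\epsilon$ features satisfy $\Pr[i\in\mathbf A\mid E]\ge\epsilon$. Let $H$ be a set containing all of them, with $h\le|H|\le k/\epsilon$. For every weighting $w$ supported outside $H$, inequality (1) and Lemma 4 give
$$(1+\epsilon)V(w)\ge(1-\epsilon)v-3\ln m/\epsilon.\tag{6}$$

Since $\Pr[E]>m^{-3}$, some outcome in $E$ satisfies the conclusion of Lemma 6 for $H$. Let $A$ be the value of $\mathbf A$ at this outcome. By (1), every weighting $w$ supported on $H\setminus A$ satisfies
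$$v\le\hat V(w)\le(1+O(\epsilon))V(w)+O_\epsilon(\Lambda).\tag{7}$$

Now take a weighting that vanishes on $A$ and attains $f(A)$. At least half of its mass lies outside $H$, or at least half lies in $H\setminus A$. Normalize that part and apply (6) or (7). Monotonicity and homogeneity of $V$ give
$$u\ge f(A)\ge(\tfrac12-O(\epsilon))v-O_\epsilon(\Lambda).$$

Consequently, there are $\theta=\frac12-O(\epsilon)$ and $z=O_\epsilon(\Lambda)$ such that $\Pr[E_{u,v}]\le m^{-3}$ whenever $\theta v=u+z$. A union bound over $u\in\{0,1,\dots,m\}$ gives $\Gamma(\theta)\le z+1+(m+1)m^{-2}$. □

PROOF OF THEOREM 2. Take $\epsilon$ to be a small multiple of $\delta$. If $h=k$, then $\Lambda=k$, and we apply Lemma 3 with the bound of Lemma 5. Otherwise $h=\lceil\ln m\rceil$, and we apply it with the bounds of Lemma 7. Note that $h\ln(en/h)\ge\max\{h,\ln n\}$. In each case, the additive loss is at most $\delta\rho/2$ for $C$ large enough. □

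PROOF OF THEOREM 3(a). Lemmas 3 and 5 give
$$\mathbb E[{\rm ALG}]\ge(1-O(\epsilon))\rho-O\big((k\ln(1/\epsilon)+\ln n)/\epsilon^2\big).$$
The claim follows by rescaling $\epsilon$. □

## 6. RATIOS CLOSE TO ONE

We now prove Theorem 3(b). The idea is that a nearly optimal algorithm effectively chooses its outliers within an $O(\epsilon)$ fraction of the stream, which is too early to choose well.

Put $\delta=40\epsilon$. In this section, $o(\cdot)$ refers to $\delta\to0$, uniformly in the other parameters, with $m$ sufficiently large. We give two families of distributions. Each has a large parameter $M$, and we set
$$r=\Big\lfloor\frac{\ln M}{512\,\delta^3}\Big\rfloor .$$

Each argument uses $O(M)$ binomial counts of arrivals, all with mean at most $r$. By Chernoff bounds, with probability $1-o(\delta)$ they are all within $\delta^{5/4}r=o(\delta r)$ of their means. We call such a stream *typical*. The algorithm's random bits are treated as part of the sample space.

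For each family we prove three properties.

- **(P1)** ${\rm ALG}\le r$ always.
- **(P2)** $\rho\ge(1-o(\delta))r$ for every distribution in the family.
- **(P3)** For every algorithm, some distribution in the family has $\Pr[{\rm ALG}>(1-\delta/16)r]\le1/2$.

Together they give $\mathbb E[{\rm ALG}]\le(1-\delta/32)r<(1-\epsilon)\rho$ for that distribution.

LEMMA 8. *For large $k$, there is such a family with $M=\lceil e^{k/8}\rceil$.*

PROOF. Call $2k$ features special, and put the others in every item. A random $k$-set of special features meets a fixed one in more than $3k/4$ elements with probability at most $e^{-k/8}$ [11]. So we can greedily choose $k$-sets $F_1,\dots,F_M$ of special features whose pairwise intersections have size at most $3k/4$. These are the types.

Let $B=r$. Under $P_0$, each type has probability $(1-\delta)r/m$, and all other items have no special feature. Under $P_g$, the probability of type $g$ is raised to $r/m$ at the expense of these other items. The family is $P_1,\dots,P_M$. Property (P1) is clear, and accepting only type $g$ gives (P2).

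Let $K$ consist of the $k$ special features that the algorithm covers best. At most one type has more than $7k/8$ features in $K$. Averaging over $K$ gives ${\rm ALG}\le7r/8+y/8$, where $y$ is the largest number of accepted items of one type.

Suppose that a stream from $P_g$ is typical and ${\rm ALG}>(1-\delta/16)r$. Then $y>(1-\delta/2)r$, and only type $g$ arrives this often. After the first $t=\lfloor\delta m\rfloor$ items, it arrives only $(1-\delta+o(\delta))r$ times. So at least $\delta r/4$ copies of $g$ were accepted among the first $t$ items. Fewer than $\delta r/2$ items of other types were accepted in total, so at most one other type has this property.

Let $E_g$ be the event that $g$, and at most one other type, has at least $\delta r/4$ accepted copies among the first $t$ items. These events depend only on that prefix, and at most two of them hold at once. For large $m$ we have $\chi^2(P_g\|P_0)\le4\delta^2r/m$. Two applications of the Cauchy–Schwarz inequality give
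$$\frac1M\sum_gP_g^{t}[E_g]\le\frac{e^{2\delta^3r}}M\sum_g\sqrt{P_0^{t}[E_g]}\le M^{1/256}\sqrt{2/M}\le0.4 .$$
Adding the probability of an atypical stream proves (P3). □

LEMMA 9. *For large $n$ and every $1\le k\le n/2$, there is such a family with $M=n-k-2$.*

PROOF. There are $k-1$ features that occur in no item, three *class* features, and $M$ *common* features. Let $B=2r$. Under $P_0$, an item belongs to each of three classes with probability $r/m$, and otherwise has no feature. An item in a class has the feature of that class, and has each common feature independently with probability $1/2$.

Under $P_{\ell,i}$, the probability of common feature $i$ within class $\ell$ is lowered to $1/2-4\delta$. The family consists of all the $P_{\ell,i}$.

At most one class feature can have coverage above $r$, which gives (P1). Accepting the two classes other than $\ell$, up to the budget, gives (P2).

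Suppose that a stream from $P_{\ell,i}$ is typical and ${\rm ALG}>(1-\delta)r$. The absent features use up $k-1$ outliers, so two classes each have more than $(1-\delta)r$ accepted items. The third class then has fewer than $2\delta r$, and its feature is the last outlier. This class must be $\ell$. Otherwise feature $i$ would have coverage at most
$$(\tfrac12-4\delta)r+\tfrac12r+2\delta r+o(\delta r)<(1-\delta)r.$$

After the first $t=\lfloor4\delta m\rfloor$ items, each class arrives $(1-4\delta+o(\delta))r$ times. So each class other than $\ell$ has more than $2\delta r$ accepted items among the first $t$. Thus the class with the fewest acceptances in this prefix is $\ell$.

However, the prefix reveals little about $\ell$. The likelihood ratio of $P_{\ell,i}$ to $P_0$ is
$$L_i(x)=1+8\delta(1-2x_i)\,\mathbf 1[x\text{ is in class }\ell].$$
Under $P_0$, the expectation of $L_iL_{i'}$ is 1 if $i\ne i'$, and is $1+64\delta^2r/m$ if $i=i'$. Hence
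$$\chi^2\Big(\frac1M\sum_iP^t_{\ell,i}\ \Big\|\ P_0^t\Big)\le\frac{e^{256\delta^3r}}M\le M^{-1/2}.$$
For each $\ell$, this mixture is within total variation distance $M^{-1/4}/2$ of $P_0^t$. For uniformly random $(\ell,i)$, any guess of $\ell$ based on the prefix is therefore correct with probability at most $1/3+M^{-1/4}/2\le0.4$. Adding the probability of an atypical stream proves (P3). □

Theorem 3(b) follows from Lemma 8 if $k\ge\ln n$, and from Lemma 9 otherwise.

## 7. RELATED WORK

The model is due to Panigrahi *et al* [14]. For the minimum coverage, Devanur *et al* [5] obtain ratio $1-O(\epsilon)$ from an optimum of order $\log(n/\epsilon)/\epsilon^2$, and prove a nearly matching lower bound in their general resource allocation framework. Agrawal and Devanur [2] treat general concave objectives. Hajiaghayi *et al* [9] show that a logarithmic optimum is necessary and sufficient for a constant ratio close to 1 in the random-order Santa Claus problem. Do *et al* [6] study online committee selection with proportional targets. We know of no earlier bounds for $D_k$ with $k\ge1$. The lower bounds in [5, 9] are logarithmic in $n$ at any fixed ratio, whereas Theorem 1 can be linear in $n$.

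Letting the offline optimum exploit a lucky group of items is an idea of Babaioff *et al* [4]. Abdi *et al* [1] use an argument like Lemma 2 in their hardness result for the submodular secretary problem.

The closest precedent for the product of logarithms in Theorem 1 comes from boosting. Such a product appears in the margin bounds of Schapire *et al* [15]. Grønlund *et al* [8] showed that it is needed in bounds that hold for all voting classifiers, by combining random hypotheses with fluctuations in the sample. Larsen and Schalburg [12] give tight margin bounds. Our construction adapts this combination and turns it into a lower bound against every online algorithm.

The maximal set in Lemma 5 is the standard way of passing to a spread family, as in Alweiss *et al* [3]. Lemma 6 combines the second sample of Vapnik and Chervonenkis [16], sample compression [13], and multiplicative updates on misjudged queries as in Hardt and Rothblum [10]. We order the updates by size so that one description serves all scales, which avoids any dependence on $B/\rho$. The exponent 3 in Theorem 3 reflects the familiar cost of exploring and then committing; see, for example, [7].

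## 8. DISCUSSIONS

For $k\le n/2$ and $m\ge n$, the guarantee of [14], taken in expectation, extends to $k$ outliers under a logarithmic condition exactly when $k=O(\log n)$. Beyond this point, the required optimum grows with the length of the stream until it reaches order $k$. These are worst-case asymptotic statements, and they do not conflict with the experiments of [14] on 18 features.

We have read "the bottom 10%" as a percentile. The average coverage of the bottom 10% is a concave objective, and our lower bounds do not apply to it. They also assume that the algorithm and the optimum may discard the same number of features.

Three questions remain. For fixed ratios in $[\frac12,1)$ and $k=o(n)$, we do not know whether the condition of Theorem 2(a) suffices. Theorem 3 leaves a gap of up to $\log(1/\epsilon)$ when $k\log(1/\epsilon)\gg\log n$. Finally, our algorithm enumerates outlier sets, and it would be useful to know what can be achieved in polynomial time.
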